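# Beyond the Pseudometric: Minimax Bounds for Stationary Pareto Frontiers and Multi-Objective Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen and Gu formulate multi-objective reinforcement learning (MORL) through two vector-valued objects: the Pareto frontier of deterministic stationary policies and the multi-objective $Q$-function (MOQ). Their bound of $\tilde O(mSAH^3/\epsilon^2)$ samples, for $m$ objectives and effective horizon $H$, controls only weighted sums of the objectives. We show that it extends to neither object. For large state spaces and at least $H/\epsilon$ objectives, the frontier has minimax sample complexity $\tilde\Theta(SAH^5/\epsilon^3)$. For fewer objectives, our lower bound still exceeds their upper bound by a factor $\tilde\Omega(H)$. For large state spaces and every $m\ge2$, estimating each coordinate of the MOQ, on average over preferences, has minimax sample complexity $\tilde\Theta(mSAH^5/\epsilon^4)$. Solving the empirical model attains both rates.

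## 1 Introduction

A decision maker with several objectives usually wants to see the trade-offs before choosing among them. A water authority, for example, needs separate forecasts of flood damage, irrigation shortfall and power output. It may also have to publish a rule that prescribes one action in each situation. Two objects must then be learned. The first is the Pareto frontier of deterministic stationary policies, which need not be convex. The second is the MOQ, which gives the return on each objective of the policy that is optimal for a given preference.

Zhou, Chen and Gu [1] define both objects, but measure error in a pseudometric that sees only the optimal weighted sum. They leave a multi-objective lower bound open. For weighted sums, Wang [2] has since shown that the cost of learning near-optimal policies grows only logarithmically in $m$. This leaves the following question:

*How many samples does it take to learn the return vectors themselves?*

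**Our contributions.** We prove the following bounds on the total number of samples, up to logarithmic factors.

| Target | Lower bound | Upper bound |
|---|---|---|
| Stationary frontier | $\frac{SAH^3}{\epsilon^2}\min\{S,\ \frac H\epsilon+mH,\ \frac{H^2}\epsilon\}$ | $\frac{SAH^3}{\epsilon^2}\min\{S,\ \frac{H^2}\epsilon\}$ |
| MOQ | $\frac{mSAH^5}{\epsilon^4}$, if $S\ge H/\epsilon$ | $\frac{mSAH^5}{\epsilon^4}$ |

The lower bounds hold for all $m\ge2$ and all adaptive algorithms. The main difficulty is the frontier. A stationary policy must treat all trajectories that reach a state alike, so its decisions cannot be optimized separately along different histories. Our hard instance exploits this coupling. Our upper bound controls it through an inequality for Markov chains (Lemma 2).

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x_+=\max\{x,0\}$. Tildes hide logarithms of all parameters, including $m$.

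## 2 Related Work

**Linear preferences.** For one objective, the minimax rate is $\tilde\Theta(SAH^3/\epsilon^2)$ [3, 4]. The analysis in [1] builds on envelope $Q$-learning [5]. Wang [2] obtains $\tilde\Theta(SAH^3\epsilon^{-2}\min\{S,\log(em)\})$ for learning a near-optimal policy for every preference in the simplex, by chaining over covers of the rewards. Online variants appear in [6, 7]. All these guarantees concern scalarized returns.

**Frontiers and deterministic policies.** Sample bounds for constrained MDPs [8] and Chebyshev scalarization [9] allow randomized policies, whose returns form a convex set. Deterministic policies have been studied computationally [10, 11], and the stationary constrained problem is NP-hard [10]. The best earlier statistical approach to our frontier that we know is to evaluate all $A^S$ policies uniformly. This costs an extra factor $S$; see [12] for the episodic case.

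**Techniques.** We use the smooth Chebyshev scalarization [13], Maurey's sampling argument, and a many-state version of the leave-one-out idea of [4]. Lemma 3 is the stable lottery argument from committee selection [14]. The partition of unity in Lemma 2 is related to results on entrywise powers of potential matrices [15]. The moment-matching priors come from the estimation of $\ell_1$ norms and distances [16, 17, 18]. The MOQ upper bound uses the classical stability of derivatives of convex functions.

## 3 Preliminaries

**Discounted multi-objective Markov decision processes (MOMDPs).** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r:\mathcal S\times\mathcal A\to[0,1]^m$ and the discount factor $\gamma$ are known, and $H=1/(1-\gamma)$. The kernel $P$ is unknown. A query $(s,a)$ returns an independent draw from $P(\cdot|s,a)$.

As in [1], a policy is a map $\pi:\mathcal S\to\mathcal A$. Its discounted value and action-value vectors are $V^\pi(s),Q^\pi(s,a)\in[0,H]^m$. We write $P^\pi$ for its transition matrix.

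**Problem statement.** The frontier $\mathcal F^*(s)$ is the set of coordinatewise maximal points of $\{V^\pi(s)\}_\pi$. For a finite set $F\subset\mathbb R^m$, put $\Gamma_F(y)=\max_{q\in F}\min_j(q_j-y_j)$. Define
$$d_{\rm F}(\mathcal F,\mathcal F')=\max_s\sup_{y\in\mathbb R^m}|\Gamma_{\mathcal F(s)}(y)-\Gamma_{\mathcal F'(s)}(y)|.$$
Thus $d_{\rm F}\le\epsilon$ means that, at every state, each point of either set is dominated up to $\epsilon$ by a point of the other.

Let $\Omega=\{w:\|w\|_1\le1\}$. The MOQ $Q^*(s,a;w)$ is the vector $Q^\pi(s,a)$ that maximizes $w^\top Q^\pi(s,a)$. It is unique for almost every $w$. The pseudometric of [1] is $\sup_{s,a,w}|w^\top(Q-Q')(s,a;w)|$. Because $Q^*$ jumps at ties, we measure its coordinates on average:
$$d_{\rm Q}(Q,Q')=\max_{s,a,j}\ \mathbb E_{w\sim{\rm Unif}(\Omega)}|Q_j(s,a;w)-Q'_j(s,a;w)|.$$

**Known results.** Besides standard inequalities, we use three published results.

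**Proposition 1** (from [3, Lemma 8]). Fix a scalar reward in $[-1,1]$ and $\epsilon',\delta'\in(0,1)$. With at least $CH^3\log(2SA/\delta')/\epsilon'^2$ samples per pair, the optimal $Q$-functions of the empirical and true models differ by at most $\epsilon'$ in sup norm, with probability at least $1-\delta'$.

A class $\mathcal G$ *shatters $T$ with margin $\xi$* if there are thresholds $b_s$ such that, for every $\sigma\in\{\pm1\}^T$, some $f\in\mathcal G$ has $\sigma_s(f(s)-b_s)\ge\xi$ for all $s\in T$. Let $\mathcal N(\mathcal G,\xi)$ be the sup-norm covering number.

**Proposition 2** ([19]; [20, Theorem 12.8]). Let $0<\xi\le1$. If $\mathcal G\subset[0,1]^{\mathcal S}$ shatters no set of more than $D$ states with margin $\xi/4$, then $\log\mathcal N(\mathcal G,\xi)\le C(D+1)\log^2(2S/\xi)$.

**Proposition 3** ([16]; [17, Lemma 1], with Bernstein's approximation bound for $|x|$). There is $c_0\in(0,1)$ with the following property. For each even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge c_0/L$.

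## 4 Model-based estimation of return vectors

**Data collection phase.** Draw $N$ next states at every pair and form the empirical kernel $\hat P$, as in [1].

**Evaluation phase.** Return the exact frontiers $\hat{\mathcal F}$ and the exact MOQ $\hat Q$ of the empirical model. We count only samples. Computing $\hat{\mathcal F}$ may take exponential time.

> **Theorem 1.** Let $\epsilon,\delta\in(0,1)$ and $\iota=\log(3mSAH/(\epsilon\delta))$. Each of the following holds with probability at least $1-\delta$.
>
> (a) If $N\ge C\iota^{10}H^3\epsilon^{-2}\min\{S,H^2/\epsilon\}$, then $d_{\rm F}(\hat{\mathcal F},\mathcal F^*)\le\epsilon$.
>
> (b) If $N\ge C\iota^3mH^5/\epsilon^4$, then $d_{\rm Q}(\hat Q,Q^*)\le\epsilon$.

**Remark 1.** Applying (a) to the reward $(r,\mathbf 1-r)$ estimates the entire set $\{V^\pi(s)\}_\pi$ in sup-norm Hausdorff distance. The number of samples per pair need only grow polylogarithmically in $S$, although there are $A^S$ policies.

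**Definition 1.** An algorithm is *$\epsilon$-correct* for $d_{\rm F}$ or $d_{\rm Q}$ if, on every MOMDP with the given $S,A,m,\gamma$, its error is at most $\epsilon$ with probability at least $3/4$. It may choose its queries and stopping time adaptively.

> **Theorem 2.** Let $m,A,H\ge2$, $S\ge C$ and $0<\epsilon\le c$.
>
> (a) Let $K_*=\min\{S,\ H/\epsilon+mH,\ H^2/\epsilon\}$. On some MOMDP, the expected number of queries of any $\epsilon$-correct algorithm for $d_{\rm F}$ is at least
> $$c\,\frac{SAH^3}{\epsilon^2}\cdot\frac{K_*}{\log^3K_*}.$$
>
> (b) If $S\ge H/\epsilon$, the corresponding lower bound for $d_{\rm Q}$ is $c\,mSAH^5/\epsilon^4$.

**Remark 2.** The frontier bounds match up to logarithms if $m\ge H/\epsilon$, if $S\le H/\epsilon+mH$, or if $\gamma$ is fixed. Otherwise they differ by at most a factor $H$, apart from logarithms.

**Remark 3.** In the hard instances for (a), all policies tie under equal weights. Hence the lower bound also applies to the convex coverage set as defined in [1], which includes ties, when it is estimated in $d_{\rm F}$.

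**Remark 4.** By (b), a linear factor $m$ is necessary and sufficient for the coordinates of the MOQ. This contrasts with the logarithmic dependence for scalarized returns [2].

## 5 Conclusion

Learning return vectors is polynomially harder than learning their optimal weighted sums. The empirical model is nevertheless nearly minimax optimal for the MOQ on large state spaces, and for the stationary frontier with many objectives. We have not determined the frontier's horizon exponent for a fixed number of objectives. For large $S$, the rate lies between $SAH^4/\epsilon^3$ and $SAH^5/\epsilon^3$. Like the theorem of [1], our results concern returns and do not identify policies that attain them.

## A Proof of Theorem 1

### A.1 The frontier

Divide the rewards by $H$, so that values lie in $[0,1]^m$. Put
$$\varepsilon=\epsilon/H,\qquad K=\min\{S,H/\varepsilon\},\qquad \beta=2\log(2m)/\varepsilon,\qquad R=2\beta H.$$
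Write $r_w=w^\top r$ and $P_t=(1-t)P+t\hat P$, and let $V_t^\pi$ be the value under $P_t$. Define
$$u_y(q)=-\beta^{-1}\log\sum_je^{-\beta(q_j-y_j)}.$$
Then $0\le\min_j(q_j-y_j)-u_y(q)\le\varepsilon/2$. The gradient $w=\nabla u_y(q)$ is a probability vector, and the Hessian is $-\beta({\rm diag}(w)-ww^\top)$. Hence
$$u_y(q+z)\ge u_y(q)+w^\top z-\tfrac\beta2\|z\|_\infty^2.\tag{1}$$

We will differentiate $\max_\pi u_y(V_t^\pi(s_0))$ in $t$. The derivative involves a scalar value function, which lies in the following class.

For $Z\subset\mathcal S$, let $\mathcal G_Z$ consist of all $f:\mathcal S\to[0,1]$ that have a *witness* $(t,w,\pi,\mu)$. Here $t\in[0,1]$, $w$ is a probability vector, $\pi$ is a policy, $\mu$ is a nonnegative measure with $\mu(\mathcal S)\le R$, and:

- **(G1)** $f(s)=r_w(s,\pi(s))+\gamma P_t^\pi f(s)$ for all $s\notin Z$.
- **(G2)** For every $U\subset\mathcal S\setminus Z$, there is $g:\mathcal S\to[0,\mu(U)]$ with $f+g\le1$ and
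$$(f+g)(s)\ge r_w(s,a)+\gamma P_t(f+g)(s,a)\qquad(s\in U,\ a\in\mathcal A).$$

The class $\mathcal G_Z$ depends only on samples drawn at states outside $Z$.

**Lemma 1.** For all $t,y,s_0$, some maximizer $\pi$ of $u_y(V_t^\pi(s_0))$ has the following properties. Put $w=\nabla u_y(V_t^\pi(s_0))$, $f=w^\top V_t^\pi$ and $\lambda(s)=\sum_{k\ge0}\gamma^k(P_t^\pi)^k(s_0,s)$. Then $f\in\mathcal G_Z$ for every $Z$. Moreover, with $s'\sim P_t^\pi(s,\cdot)$,
$$\sum_s\gamma\lambda(s)\,\mathbb E(f(s')-f(s))^2\le3,\qquad \max_s\gamma\lambda(s)\,\mathbb E|f(s')-f(s)|\le3.\tag{2}$$

*Proof.* Fix a maximizing return vector at $s_0$, which determines $w$. Among policies with that return, choose $\pi$ to maximize $\sum_sw^\top V_t^\pi(s)$. Condition (G1) is its Bellman equation.

For $U\subset\mathcal S$, restrict each state $s\notin U$ to the action $\pi(s)$. Let $\pi_U$ be optimal for $r_w$ at all states of this restricted MDP. It is also optimal among its history-dependent policies. Put $g_U=w^\top V_t^{\pi_U}-f\ge0$. Condition (G2) holds with $\mu=2\beta\lambda$ once we prove
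$$\|g_U\|_\infty\le2\beta\lambda(U).\tag{3}$$

We use induction on $|U|$. Let $T$ be the first hitting time of $U$ under $\pi$ from $s_0$. For $v\in U$, set $q(v)=\mathbb E[\gamma^T;\,T<\infty,\ s_T=v]\le\lambda(v)$, and let $h=q(U)$. Then
$$(V_t^{\pi_U}-V_t^\pi)(s_0)=\sum_{v\in U}q(v)(V_t^{\pi_U}-V_t^\pi)(v)$$
has sup norm at most $h$. If $h=0$, our choice of $\pi$ forces $g_U=0$.

Otherwise, (1) and optimality give $\sum_vq(v)g_U(v)\le\beta h^2/2$. Thus $W=\{v\in U:g_U(v)\le\beta h\}$ satisfies $\lambda(W)\ge q(W)\ge h/2$. Follow $\pi_U$ until reaching $W$, and follow $\pi$ thereafter. This strategy is admissible for $U\setminus W$ and loses at most $\beta h$ against $\pi_U$. Hence $g_U\le g_{U\setminus W}+2\beta\lambda(W)$, proving (3).

For (2), every $\varphi:\mathcal S\to[0,1]$ satisfies
$$\gamma\sum_s\lambda(s)(P_t^\pi\varphi-\varphi)(s)=(1-\gamma)\sum_s\lambda(s)\varphi(s)-\varphi(s_0)\le1.$$
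The Bellman equation also gives $\gamma|P_t^\pi f-f|\le1/H$. Therefore, for convex $\psi:[0,1]\to[0,1]$ with a subgradient $|\psi'|\le2$,
$$\sum_s\gamma\lambda(s)\,\mathbb E\big[\psi(f(s'))-\psi(f(s))-\psi'(f(s))(f(s')-f(s))\big]\le3.$$
Every summand is nonnegative. Taking $\psi(x)=x^2$ gives the first bound. For the second, fix $s$, take $\psi(x)=|x-f(s)|$ with subgradient $0$ at the kink, and keep only the summand at $s$. ∎

Condition (G2) limits the gain available inside any fixed set. The next lemma converts this into a limit along random trajectories. It involves hitting probabilities, since expected visit counts could lose a factor $H$.

**Lemma 2.** Let $M$ be a nonnegative matrix on $X\subset\mathcal S$ with row sums at most $\gamma$, and let $G=(I-M)^{-1}$. Let $\nu\ge0$ be a row vector such that $x=\nu G$ satisfies $x(v)/G(v,v)\le\rho$ for all $v$. Let $a:X\to\mathbb R$, and let $\mu$ be a nonnegative measure. Suppose that for each $U\subset X$, some $g_U:X\to[0,\mu(U)]$ satisfies $a\le g_U-Mg_U$ on $U$. Then, with $p=2+\log S$,
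$$\langle x,a\rangle\le e\,p\,\rho\,\mu(X).$$

*Proof.* The support of $x$ is closed under $M$, so we may assume $x>0$. Define
$$M^*(s,s')=\frac{x(s')M(s',s)}{x(s)},\qquad \phi_v(s)=\frac{x(v)G(v,s)}{x(s)G(v,v)}.$$
The matrix $M^*$ is substochastic because $xM\le x$. It is similar to $M^\top$, so its spectral radius is less than one. Also,
$$\phi_v(v)=1,\qquad \phi_v-M^*\phi_v=\mathbf 1_v/G(v,v).\tag{4}$$

By Brouwer's theorem, some $z\in[0,1]^X$ satisfies $z_s=(1-\sum_{v\ne s}z_v\phi_v(s)^p)_+$ for all $s$. Then $\Psi=\sum_vz_v\phi_v^p\ge1$, with equality on the support of $z$. Off that support, (4) and Jensen's inequality give $\Psi\le M^*\Psi$. Hence $0\le\Psi-1\le M^*(\Psi-1)$ everywhere. Iterating shows that $\Psi\equiv1$.

For $\theta>0$, let $\psi=(\phi_v-\theta)_+$ and $y_{v,\theta}(s)=x(s)\psi(s)$. Since $M^*\psi\ge(M^*\phi_v-\theta)_+$, equation (4) gives
$$(y_{v,\theta}-y_{v,\theta}M)(s)=x(s)(\psi-M^*\psi)(s)\le\rho\,\mathbf 1_v(s).$$
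The vector $y_{v,\theta}$ is supported on $U=\{\phi_v>\theta\}$, so
$$\langle y_{v,\theta},a\rangle\le\langle y_{v,\theta}-y_{v,\theta}M,\ g_U\rangle\le\rho\,\mu(\phi_v>\theta).$$
Multiply by $z_vp(p-1)\theta^{p-2}$, integrate over $\theta>0$, and sum over $v$. Since $\Psi\equiv1$,
$$\langle x,a\rangle\le p\rho\sum_s\mu(s)\sum_vz_v\phi_v(s)^{p-1}.$$
By Hölder's inequality, the inner sum is at most $\Psi(s)^{1-1/p}|X|^{1/p}\le e$. ∎

**Lemma 3.** For any random trajectory in $\mathcal S$ and integer $k\ge1$, there is a set $B$ of at most $k\lceil\log_2(2S)\rceil$ states such that each $v\notin B$ is visited before $B$ with probability at most $2/k$.

*Proof.* Let $T_v$ be the first visit time, possibly infinite. Consider the zero-sum game in which one player picks $v$, the other picks $(b_1,\dots,b_k)$, and the payoff is $\Pr(T_v<\min_iT_{b_i})$. Against any distribution of $v$, drawing the $b_i$ independently from that distribution gives payoff at most $1/(k+1)$, by exchangeability.

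By the minimax theorem, one distribution over tuples achieves this for every $v$. For each $v$, a random tuple then has payoff at most $2/k$ with probability at least $1/2$. The union of $\lceil\log_2(2S)\rceil$ independent tuples works for all $v$ with positive probability. ∎

**Lemma 4.** For $\varepsilon/(256H)\le\xi\le1$, we have $\log\mathcal N(\mathcal G_Z,\xi)\le C\iota^6(|Z|+K/\xi)$.

*Proof.* A grid gives the bound $C\iota S$, so we may assume $K=H/\varepsilon$. Let $T\ne\emptyset$ be shattered with margin $\xi/4$, and let $\nu$ be uniform on $T$. Put $\zeta=\xi/100$ and $k=\lceil2epR/\zeta\rceil$.

For each $f\in\mathcal G_Z$, fix a witness $(t,w,\pi,\mu)$. Apply Lemma 3 to the chain $P_t^\pi$, started from $\nu$ and killed with probability $1-\gamma$ per step. Add $Z$ to the resulting set $B$. The *sketch* of $f$ records:

- the set $B$, and $f|_B$ rounded down to multiples of $\zeta$;
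- the number $t$, rounded down to a multiple of $\zeta/H$;
- an average $\tilde w$ of $\lceil\zeta^{-2}\log(4SA)\rceil$ basis vectors with $\|r_w-r_{\tilde w}\|_\infty\le\zeta/H$.

Such a $\tilde w$ exists by sampling coordinates from $w$ and applying Hoeffding's inequality. We have $|B|\le|Z|+C\iota^3K/\xi$ and $1/\xi\le256K$. So the logarithm of the number of sketches is at most $C\iota^4(|Z|+K/\xi)$.

Suppose $f$ and $f'$ have the same sketch, and keep the above notation for the witness of $f$. Put $D=f-f'$ and $X=\mathcal S\setminus B$. Let $M$ be the restriction of $\gamma P_t^\pi$ to $X$, and define
$$a=D-\gamma P_t^\pi D-3\zeta/H\quad\text{on }X.$$
For $U\subset X$, take $g$ from (G2) for $f'$. Replacing the reward and kernel in that inequality by $r_w$ and $P_t$ costs at most $3\zeta/H$. Combining it with (G1) for $f$ gives
$$a\le g-\gamma P_t^\pi g\le g-Mg\quad\text{on }U.$$
Thus Lemma 2 applies with $\rho=2/k$, the measure witnessing $f'$, and any restriction of $\nu$ to a subset of $X$.

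We have $|D|\le\zeta$ on $B$, $G\mathbf 1\le H$, and $\gamma P_t^\pi(\cdot,B)\le(I-M)\mathbf 1$ on $X$. Hence $D\le Ga+4\zeta$ on $X$. Restricting $\nu$ to $\{s\in X:D(s)>0\}$ yields
$$\mathbb E_\nu D_+\le4\zeta+2epR/k\le5\zeta.$$
By symmetry, $\mathbb E_\nu|f-f'|\le10\zeta<\xi/8$.

The Gilbert–Varshamov bound gives at least $e^{|T|/8}$ sign patterns at pairwise Hamming distance at least $|T|/4$. Their shattering functions are $\xi/8$-separated in $L_1(\nu)$, so they have distinct sketches. Therefore $|T|\le C\iota^4(|Z|+K/\xi)$, and Proposition 2 finishes the proof. ∎

**Lemma 5.** With probability at least $1-\delta$, for all nonempty $Z$, all policies $\pi$ and all $f\in\mathcal G_Z$,
$$\sum_{s\in Z}|(\hat P^\pi-P^\pi)f(s)|\le C\iota^4\sqrt{\frac{|Z|M_2+KM_1}N}+C\iota^7\frac{|Z|+K}N+\frac{\varepsilon|Z|}{16H},$$
where $M_k=\sum_{s\in Z}\mathbb E_{s'\sim P^\pi(s,\cdot)}|f(s')-f(s)|^k$.

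*Proof.* Fix $Z$ and condition on the samples outside it. Let $\xi_j=2^{-j}$, and let $J$ be the first index with $\xi_J\le\varepsilon/(128H)$. Fix covers from Lemma 4. Let $f_j$ approximate $f$ within $\xi_j$, with $f_0=0$.

Put $\Delta(s,s')=f(s')-f(s)$. Let $\Delta_j(s,s')$ be the image of $f_j(s')-f_j(s)$ under $x\mapsto{\rm sign}(x)(|x|-2\xi_j)_+$. Then $\Delta_0=0$, $|\Delta_j|\le|\Delta|$ and $|\Delta_j-\Delta|\le4\xi_j$. So $E_j=\Delta_j-\Delta_{j-1}$ satisfies
$$|E_j|\le\min\{2|\Delta|,12\xi_j\},\qquad v_j:=\sum_{s\in Z}\mathbb E_{s'\sim P^\pi(s,\cdot)}E_j(s,s')^2\le\min\{4M_2,24\xi_jM_1\}.$$

Fix $\pi|_Z$, signs $\sigma\in\{\pm1\}^Z$, and a pair $(f_j,f_{j-1})$ arising from some $f$. Bernstein's inequality for the $N|Z|$ independent samples gives
$$\sum_{s\in Z}\sigma_s\sum_{s'}(\hat P^\pi-P^\pi)(s,s')E_j(s,s')\le C\sqrt{\Lambda_jv_j/N}+C\xi_j\Lambda_j/N,$$
except with probability $e^{-\Lambda_j}$. There are at most $(2SA)^n$ choices of $(Z,\pi|_Z,\sigma)$ with $|Z|=n$. Thus $\Lambda_j=C\iota^6(|Z|+K/\xi_j)$ permits a union bound over all choices, scales and pairs.

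Now $\Lambda_jv_j\le C\iota^6(|Z|M_2+KM_1)$. Sum over the $J\le C\iota$ scales. The remainder $\Delta-\Delta_J$ contributes at most $8\xi_J|Z|$. ∎

*Proof of Theorem 1(a).* Work on the event of Lemma 5. Fix $s_0,y$, and let $F(t)=\max_\pi u_y(V_t^\pi(s_0))$. This is a maximum of finitely many smooth functions. It is therefore Lipschitz, and at almost every $t\in(0,1)$ its derivative equals that of every maximizing function. With $\pi,f,\lambda$ from Lemma 1, differentiating the Bellman equation gives
$$F'(t)=\sum_s\gamma\lambda(s)(\hat P^\pi-P^\pi)f(s).$$

States with $\gamma\lambda(s)\le\varepsilon/(8S)$ contribute at most $\varepsilon/8$ in absolute value. Split the others into at most $C\iota$ groups $Z_i$ with $\rho_i/2<\gamma\lambda(s)\le\rho_i=2^{-i}H$. Then $\sum_i\rho_i|Z_i|\le2H$.

Since $P\le P_t/(1-t)$ entrywise, (2) shows that the moments for $Z_i$ satisfy
$$\rho_iM_2\le\frac6{1-t},\qquad \rho_iM_1\le\frac{6|Z_i|}{1-t}.$$
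Consequently $\rho_i^2(|Z_i|M_2+KM_1)\le24HK/(1-t)$. Multiplying Lemma 5 by $\rho_i$ and summing gives
$$|F'(t)|\le C\iota^5\sqrt{\frac{HK}{(1-t)N}}+C\iota^8\frac{HK}N+\frac\varepsilon4.$$
For $N\ge C\iota^{10}HK/\varepsilon^2$, integration yields $|F(1)-F(0)|\le\varepsilon/2$. Replacing $u_y$ by the minimum costs at most another $\varepsilon/2$. This holds for all $s_0,y$, and rescaling proves the claim. ∎

### A.2 The MOQ

*Proof of Theorem 1(b).* Return to the original reward scale. Both MOQs depend only on the direction of $w$. We may therefore give $w$ independent coordinates with density $\frac12e^{-|x|}$, which induces the same law of directions as ${\rm Unif}(\Omega)$.

Fix $(s,a)$. Let $h(w)=\max_\pi w^\top Q^\pi(s,a)$, and let $\hat h$ be its empirical counterpart. These functions are convex. Almost everywhere, their gradients are $Q^*$ and $\hat Q$, which lie in $[0,H]^m$. For $0<t\le1$,
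$$0\le\frac{h(w+te_j)-h(w)}t-\partial_jh(w)\le\partial_jh(w+te_j)-\partial_jh(w).$$
The right side has Lebesgue integral at most $tH$ over $w_j$, so its expectation is at most $tH/2$. The same holds for $\hat h$. A shift by $te_j$ changes the density by a factor at most $e$. Hence
$$\mathbb E_w|Q_j^*-\hat Q_j|\le tH+\frac4t\,\mathbb E_w|h-\hat h|.\tag{5}$$

Let $b(w)=\max_{s,a}|w^\top r(s,a)|$. Since $\mathbb E\exp(\pm w^\top r(s,a)/(2\sqrt m))\le4/3$, we have $\mathbb Eb\le2\sqrt m\log(3SA)$.

For each fixed $w$, Proposition 1 gives $\max_{s,a}|h-\hat h|\le\epsilon'b(w)$ with probability at least $1-\delta'$. The bound $2Hb(w)$ always holds. Take $\delta'=\delta\epsilon'/(2H)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_w\max_{s,a}|h-\hat h|\le2\epsilon'\,\mathbb Eb.$$
Choosing $t=\epsilon/(2H)$ and $\epsilon'=\epsilon^2/(64H\sqrt m\log(3SA))$ makes (5) at most $\epsilon$. The stated $N$ suffices for Proposition 1. ∎

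## B Proof of Theorem 2

Both parts use the same reduction from adaptive sampling to testing.

**Lemma 6.** Let $I$ be a set of state–action pairs. Give each pair a null and an alternative prior on its transition row, such that the resulting laws of $\lfloor N\rfloor$ samples are within total variation $1/5$. Under $\mathsf H_0$, these rows are drawn independently from their null priors. Under $\mathsf H_i$, only row $i$ uses its alternative prior. All other rows are fixed.

Suppose that for each $i\in I$, an algorithm's output yields a test that is correct with probability at least $3/4$ under both $\mathsf H_0$ and $\mathsf H_i$. Then its expected number of queries under $\mathsf H_0$ is at least $0.3|I|N$.

*Proof.* Draw each pair's sample sequence in advance. Consider the event that $i$ is queried at most $N$ times and test $i$ accepts $\mathsf H_0$. It depends on row $i$ only through its first $\lfloor N\rfloor$ samples. Its probability is at most $1/4$ under $\mathsf H_i$, and hence at most $9/20$ under $\mathsf H_0$. So under $\mathsf H_0$, pair $i$ is queried more than $N$ times with probability at least $3/10$. Sum over $i$. ∎

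### B.1 The frontier

*Proof of Theorem 2(a).*

**Parameters.** Put $\varepsilon=\epsilon/H$, $L=2\lceil\log_2(10K_*)\rceil$ and $\eta=1024\varepsilon L/c_0$. Since $K_*\le\varepsilon^{-2}$ and $\epsilon$ is small, $\eta\le1/4$. Let $n_0=\lfloor\min\{1/(4\eta),S/12\}\rfloor$. Consider two choices:

- $n=n_0$ and $\ell=1$;
- $n=\min\{n_0,\lfloor m/2\rfloor\}$ and $\ell=\lfloor\min\{H,S/(12n)\}\rfloor$.

Take the one with larger $n\ell$. The inequality $K_*\le\min\{S,1/\varepsilon\}+\min\{S,mH,H/\varepsilon\}$ gives $n\ell\ge cK_*/L$. Moreover,
$$n\ell\le K_*,\qquad 4n\eta\le1,\qquad \ell\le H,\qquad 12n\ell\le S.$$

**Construction.** There are $n$ *ladders*, with states $(i,k,b)$ for $1\le i\le n$, $0\le k\le\ell+1$ and $b=\pm1$. At a rung $k\le\ell$, the action chooses the next state from $(i,k+1,\pm1)$. Surplus actions are duplicates. States on rung $\ell+1$ are absorbing.

Let $m'=1$ if $\ell=1$, and $m'=n$ otherwise. For $0\le j<m'$, set $\tilde r_j(i,\ell+1,b)=b$ when $j\in\{0,i\}$, and $\tilde r_j=0$ elsewhere. The objectives are the $2m'\le m$ functions $(1\pm\tilde r_j)/2$, padded with constants. Their sum is constant, so every policy's return is on the frontier.

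The remaining states, at least $S/2$ of them, are *hubs*. Each hub action has a parameter $\theta\in[-1,1]^{n\times\ell}$. It moves to
$$(i,0,b)\ \text{ with probability }\frac1{4nH},\qquad (i,k,b)\ \text{ with probability }\frac{\gamma^k(1+b\eta\theta_{ik})}{4n\ell H}\quad(1\le k\le\ell).$$
Otherwise it stays at the hub. The total exit probability $p_0\le1/H$ does not depend on $\theta$. Write $\Theta=\|\theta\|_1/(n\ell)$.

**The frontier reveals $\Theta$.** Fix a hub and a policy, and let $\theta$ be the parameter of the chosen hub action. Let $\chi_{ik}^b$ be the sign of the absorbing state reached from $(i,k,b)$. Let $X_j$ be the return of $\tilde r_j$ from the hub, divided by $H$. The hub's Bellman equation gives $X_0=\frac\kappa n\sum_iY_i$ and $X_j=\frac\kappa nY_j$ for $1\le j<m'$, where
$$\kappa=\frac{\gamma^{\ell+2}}{2H(1-\gamma+\gamma p_0)}\ge\frac1{64},$$
$$Y_i=\frac{\chi_{i0}^++\chi_{i0}^-}2+\frac1\ell\sum_{k=1}^\ell\left(\frac{\chi_{ik}^++\chi_{ik}^-}2+\eta\theta_{ik}\frac{\chi_{ik}^+-\chi_{ik}^-}2\right).$$

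Call ladder $i$ *merged* if $\chi_{ik}^+=\chi_{ik}^-$ for some $k$. All earlier rungs then share that sign, including rung $0$. Therefore
$$Y_i=z_i+\frac\eta\ell\sum_k\sigma_{ik}\theta_{ik},\qquad\sigma_{ik}\in\{0,\pm1\}.$$
Here $z_i=0$ if the ladder is not merged. Otherwise $z_i=\pm(1+k/\ell)$, where $k$ is the last rung with equal signs.

We claim that every policy satisfies
$$\|X\|_\infty\ge\frac{3\kappa}{4n}\qquad\text{or}\qquad|X_0|\le\kappa\eta\Theta.\tag{6}$$
If $\sum_iz_i=0$, the second alternative holds. If $|\sum_iz_i|\ge1$, then $|X_0|\ge\kappa(1/n-\eta)$, and the first holds. In the remaining case, $\ell>1$ and at least two ladders are merged. One of them has index $j<n$, and $|X_j|\ge\kappa(1-\eta)/n$. This proves (6).

Conversely, every $\sigma\in\{\pm1\}^{n\times\ell}$ is attainable without merging. Put $\sigma_{i0}=\sigma_{i,\ell+1}=1$, and move from $(i,k,b)$ to $(i,k+1,b\sigma_{ik}\sigma_{i,k+1})$. Matching the signs of $\theta$ gives a return with
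$$X_0=\kappa\eta\Theta,\qquad\|X\|_\infty\le\frac\kappa{4n}.\tag{7}$$

**Priors.** Draw the entries of $\theta$ independently from $\nu_0$ under the null and from $\nu_1$ under the alternative, using Proposition 3. Condition each prior on $|\Theta-\mathbb E\Theta|\le c_0/(4L)$. Since $n\ell\ge cK_*/L$ and $K_*$ exceeds a large constant, Chebyshev's inequality shows that each conditioning event has probability at least $19/20$.

Every alternative value of $\Theta$ now exceeds every null value by at least $c_0/(2L)$. By (6), the return (7) of an alternative action is at sup-norm distance at least
$$\min\left\{\frac\kappa{2n},\ \frac{\kappa\eta c_0}{2L}\right\}\ge8\varepsilon$$
from every vector $X$ attainable at that hub in any null instance. The objectives come in complementary pairs, so the two instances are at $d_{\rm F}$-distance at least $4\epsilon$. An $\epsilon$-correct algorithm therefore supplies the tests of Lemma 6: accept the null if the output is within $\epsilon$ of the frontiers of some null instance.

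**Indistinguishability.** Let $N=n\ell H/\eta^2$, and first use the unconditioned priors. Reveal all $\lfloor N\rfloor$ samples except the signs $b$ on rungs $1,\dots,\ell$. The revealed data have a law independent of $\theta$. The number $M$ of samples on any one such rung is binomial with mean at most $\eta^{-2}$, so $\mathbb E\binom Mj\eta^{2j}\le1/j!$.

Given the revealed data, different rungs are independent. The signs on one rung have density $\mathbb E_\theta\prod_{t=1}^M(1+\eta\theta b_t)$ relative to the uniform law. The two densities have equal Fourier coefficients up to degree $L$. In degree $j>L$, the coefficients differ by at most $2\eta^j$. By Parseval's identity and Jensen's inequality, the expected total variation for one rung is at most
$$\mathbb E\Big(\sum_{j>L}\binom Mj\eta^{2j}\Big)^{1/2}\le\Big(\sum_{j>L}\frac1{j!}\Big)^{1/2}\le2^{-L/2}.$$
Summing over the $n\ell\le K_*$ rungs gives at most $1/10$. Conditioning the two priors adds at most $1/10$.

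Lemma 6 now applies with $|I|\ge SA/2$ and $N\ge cK_*H^3/(\epsilon^2L^3)$. ∎

### B.2 The MOQ

*Proof of Theorem 2(b).* Let $n=\lfloor c_1H/\epsilon\rfloor$, where $c_1\le1/8$ is a small constant fixed below. For small $\epsilon$ we have $n\ge2$. Put $\eta=1/(4n^2\sqrt{m-1})$.

**Construction.** There are $2n+3\le S/2$ absorbing states.

- State $g$ has reward $(0,1,\dots,1)$, and state $z$ has reward $0$.
- At state $i\in\{0,\dots,2n\}$, action $1$ has reward $(1,0,\dots,0)$. The other actions have reward $\frac{i}{2n\sqrt{m-1}}(0,1,\dots,1)$.

Let $\mu_{\rm odd}$ be uniform on the odd states $i$. Let $\mu_{\rm even}$ be the law of $i\pm1$, with $i\sim\mu_{\rm odd}$ and an independent fair sign.

All other states are hubs with reward $0$. A hub action stays at the hub with probability $\gamma$. Otherwise it draws the next state from
$$\tfrac12\mu+(\tfrac14+\theta)\delta_g+(\tfrac14-\theta)\delta_z.$$
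Action $1$ uses $\mu=\mu_{\rm even}$ and $\theta=0$. The other actions use $\mu_{\rm odd}$, with $\theta=-\eta$ under the null. The alternative for a pair $(s,a)$ with $a\ne1$ changes its parameter to $+\eta$.

**Separation.** Draw $w$ as in Section A.2, and put $W=\sum_{j\ge2}w_j$ and $x=\sqrt{m-1}\,w_1/W$. The variable $W$ is symmetric, with $\mathbb EW^2=2(m-1)$ and $\mathbb EW^4\le24(m-1)^2$. The Paley–Zygmund inequality gives $\Pr(W\ge\sqrt{m-1})\ge c$. By independence of $w_1$, the event $E=\{W>0,\ 0<x<1\}$ has probability at least $c$.

Fix $w\in E$ with $2nx$ not an integer. At state $i$, the optimal scalarized value and the optimal policy's first-objective return are, respectively,
$$\frac{HW}{\sqrt{m-1}}\max\Big\{x,\frac i{2n}\Big\}\qquad\text{and}\qquad H\,\mathbf 1\Big\{x>\frac i{2n}\Big\}.$$
When we compare averages under $\mu_{\rm even}$ and $\mu_{\rm odd}$, only the odd $i$ with $|2nx-i|<1$ contributes. The scalarized averages differ by at most $HW\eta$. The first-objective averages differ by exactly $H/(2n)$.

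State $g$ has scalarized value $HW$. Hence action $1$ is uniquely optimal at $s$ under the null, and action $a$ is uniquely optimal under the alternative. A hub's value is $\gamma/(1+\gamma)$ times its expected exit value. So $Q_1^*(s,1;w)$ differs between the two instances by
$$\frac{\gamma^3}{1+\gamma}\cdot\frac H{4n}\ge\frac H{48n}.$$
Their $d_{\rm Q}$-distance is at least $cH/n$, which exceeds $2\epsilon$ for small $c_1$. An $\epsilon$-correct algorithm therefore distinguishes them.

**Indistinguishability.** The two rows differ only at $g$ and $z$. Their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is at most $64\eta^2/H$. By Pinsker's inequality, Lemma 6 applies with $|I|\ge SA/4$ and
$$N=\frac H{800\eta^2}\ge\frac{c\,mH^5}{\epsilon^4}.\qquad∎$$
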